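# A Short Proof of the Spectral Criterion for Robust Wireless Power Control, with a Corrected Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider robust power control with finitely many users, nonnegative gains, positive noise, and a row-wise uncertainty set. Wu, Yang, Huang, Wang and Chiang showed that the problem is feasible exactly when this set is bounded and the supremum $r$ of its spectral radii is below one. A fixed-point iteration then converges to the optimum, which is the componentwise supremum of the optima for the individual channels. We give a short proof that needs only the Neumann series and Cramer's rule. It uses no fixed-point theorem, Perron–Frobenius theory or compactness argument. Their theorem also asserts that, under a differentiability assumption, the error decays with factor exactly $r$. This clause is false: in a three-user ellipsoidal example it fails from every initial point. We prove two exact replacements. The factor uniform over initial points is $r$, without differentiability. Under differentiability, the worst factor of a single trajectory is the spectral radius of the Jacobian at the optimum.

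**Keywords** Wireless power control · robust optimization · nonnegative matrices · fixed-point iteration · convergence rate.

## 1 Introduction

A power control algorithm seeks the smallest transmission powers that meet every user's signal to interference ratio (SIR) target. For a known channel, a single spectral radius decides both feasibility and the convergence of the Foschini–Miljanic iteration [2]. The main theorem of Wu et al. [1, Theorem 1] extends this criterion to channel matrices whose rows range independently over arbitrary sets of nonnegative vectors.

The proof in [1] treats existence, convergence and speed with separate tools. Here they all follow from one calculation. Positive noise leaves some slack in each row, and this slack shows directly that the supremum of the single-channel optima is a fixed point. Optimality and convergence then take one inequality each. Rescaling the uncertainty set supplies the sharp upper bounds on the rate.

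One clause of [1, Theorem 1] needs correction. Its rate formula (20) omits a factor $1/k$. As equation (78) of that paper shows, the intended claim is

$$\lim_{k\to\infty}\|p(k)-p^*\|^{1/k}=\sup_{F\in\mathcal F}\rho(F) \tag{1}$$

whenever the protection function is differentiable at the optimum $p^*$. We disprove (1) and establish exact replacements, including the inequality "$\le$" for the upper limit. Every other assertion of the theorem is proved in its original generality.

Section 2 sets up the model and discusses earlier proofs. Section 3 contains the main argument and states the rates. Section 4 gives the counterexample, and Section 5 concludes. The rates are proved in the appendix.

## 2 Background

### 2.1 The Robust Problem and the Fixed-Point Algorithm

There are $L$ users. Vector inequalities, absolute values and suprema are componentwise, and $\rho$ denotes spectral radius. Given a nonnegative normalized channel matrix $F$ and a normalized noise vector $v\succ0$, the powers $p$ meet the SIR targets when $p\succeq Fp+v$.

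Let $\mathcal F_1,\dots,\mathcal F_L\subset\mathbb R_+^L$ be nonempty, and put

$$\mathcal F=\{F:\text{row } i \text{ of } F \text{ lies in }\mathcal F_i \text{ for every } i\},\qquad r=\sup_{F\in\mathcal F}\rho(F).$$

The sets need not be closed or convex. The matrices need not be irreducible or have zero diagonal.

For a nominal matrix $\bar F\in\mathcal F$, the protection function is $g(p)=\sup_{F\in\mathcal F}(F-\bar F)p$. Define

$$T(p)=\bar Fp+v+g(p)=v+\sup_{F\in\mathcal F}Fp .$$

The robust problem and the algorithm of [1] are, respectively,

$$\text{minimize } \mathbf 1^{\mathrm T}p\quad\text{subject to}\quad p\succeq T(p),\quad p\succeq0, \tag{2}$$

and

$$p(k+1)=T(p(k)). \tag{3}$$

The original proof obtains convergence and uniqueness from Yates' theorems [3], and necessity of the spectral condition from the Collatz–Wielandt formula. For sufficiency it passes to the compact closure of $\mathcal F$, using continuity of the spectral radius and of the inverse. Its rate argument invokes a theorem of Ortega and Rheinboldt [4].

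Later work shortens the convergence step but imports existence. Feyzmahdavian, Johansson and Charalambous [5, Theorem 5] show that $T$ contracts in a suitable weighted norm, and obtain the weight by quoting the feasibility theorem. Cavalcante and Stańczak [6, Proposition 4] use the fixed point as the weight, as we do, but take its existence from the nonlinear spectral theory of asymptotic mappings [7]. A weight can also be drawn from the theory of independent row uncertainty [8, 9], through Perron vectors of extremal matrices in compact positive families. The order-theoretic existence theorem in [10, Theorem 3.3] assumes that the one-step optimum is attained.

Several ideas below are borrowed. The candidate fixed point, and the plan of comparing it with a matrix chosen row by row, come from [1, Appendix A] and are a form of Howard's policy improvement [11]. Nearly optimal selections and weighted norms are classical in dynamic programming [12, 13]. Our contribution is an argument built from these ideas that needs none of the theories above, together with the correction of (1).

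### 2.2 Weighted Norms

For $w\succ0$, let $\|x\|_w=\max_i|x_i|/w_i$. We record a standard estimate.

**Lemma 1** *Let $w\succ0$.*

*(i) Every nonnegative matrix $F$ satisfies $\rho(F)\le\|Fw\|_w$.*

*(ii) If $Fw\preceq\lambda w$ for all $F\in\mathcal F$, then $\mathcal F$ is bounded, $r\le\lambda$, and*

$$\|T(x)-T(y)\|_w\le\lambda\|x-y\|_w\qquad(x,y\in\mathbb R^L).$$

*Proof* For $x\in\mathbb C^L$ we have $|Fx|\preceq\|x\|_w\,Fw$. Taking $x$ to be an eigenvector gives (i). In (ii), we have $F_{ij}\le\lambda w_i/w_j$, and $r\le\lambda$ by (i). Finally, take suprema over $F$ in $Fx\preceq Fy+\lambda\|x-y\|_w\,w$, and exchange $x$ and $y$. ∎

## 3 Feasibility and Convergence with General Uncertainty Sets

For $p\succeq v$, write

$$\theta(p)=1-\min_i\frac{v_i}{p_i}\in[0,1).$$

The following is [1, Theorem 1] apart from its rate clause, with an explicit error bound added.

**Theorem 1** *Let $\mathcal F$ be a nonempty row-wise set of nonnegative matrices, and let $v\succ0$. These statements are equivalent:*

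*1) Problem (2) is feasible.*

*2) $\mathcal F$ is bounded and $r<1$.*

*3) $T$ has a unique fixed point $p^*$, this point is the unique optimal solution of (2), and (3) converges to it from every initial point.*

*When they hold,*

$$p^*=\sup_{F\in\mathcal F}(I-F)^{-1}v \tag{4}$$

*and, for all $k\ge1$,*

$$\|p(k)-p^*\|_{p^*}\le\theta(p^*)^k\,\|p(0)-p^*\|_{p^*}. \tag{5}$$

*Proof* The implication 3) ⇒ 1) is immediate.

1) ⇒ 2): A feasible $p$ satisfies $p\succeq v\succ0$ and

$$Fp\preceq p-v\preceq\theta(p)\,p\qquad(F\in\mathcal F). \tag{6}$$

Apply Lemma 1(ii).

2) ⇒ 3): For $F\in\mathcal F$, the matrix $(I-F)^{-1}=\sum_{k\ge0}F^k$ is nonnegative. Put

$$p_F=(I-F)^{-1}v\succeq v,\qquad q=\sup_{F\in\mathcal F}p_F .$$

Every eigenvalue of $I-F$ has modulus at least $1-r$, so $|\det(I-F)|\ge(1-r)^L$. Since $\mathcal F$ is bounded, Cramer's rule shows that $q$ is finite.

*Fixed point.* Taking suprema in $p_F=Fp_F+v\preceq Fq+v$ gives $q\preceq T(q)$. Now let $t>1$. For each $i$, choose a row in $\mathcal F_i$ whose product with $q$ is within $(t-1)v_i$ of the supremum. These rows form a matrix $F\in\mathcal F$ with

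$$T(q)\preceq Fq+tv\preceq F\,T(q)+tv. \tag{7}$$

Thus $(I-F)T(q)\preceq tv$, and multiplying by $(I-F)^{-1}$ gives $T(q)\preceq t\,p_F\preceq tq$. Letting $t\downarrow1$, we obtain $T(q)=q$. In particular, $q$ is feasible.

*Optimality.* A feasible $p$ satisfies $(I-F)p\succeq v$, hence $p\succeq p_F$, for every $F\in\mathcal F$. So $p\succeq q$, and $q$ is the unique minimizer.

*Convergence.* By (6) with $p=q$ and Lemma 1(ii),

$$\|T(x)-q\|_q\le\theta(q)\,\|x-q\|_q\qquad(x\in\mathbb R^L).$$

Hence $q$ is the only fixed point, and (4) and (5) hold with $p^*=q$. ∎

*Remark 1* The savings over the original proof have three sources.

1. The selection error in (7) is a multiple of $v$, so inverting $I-F$ turns it into a multiple of $p_F\preceq q$. No supremum has to be attained, which removes the closure, continuity and maximizer steps.
2. The fixed point is constructed first, and it supplies its own contraction norm. No separate proof of 1) ⇒ 3) is needed, and neither Yates' nor Banach's theorem is used.
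3. The single inequality (6) gives boundedness, the spectral bound, uniqueness and convergence.

We turn to the exact speed of convergence. One may take the worst initial point separately for each $k$, or fix the initial point before letting $k\to\infty$. The constant $r$ in (1) is exact for the first choice.

**Theorem 2** *In the setting of Theorem 1, suppose that (2) is feasible, and let $\|\cdot\|$ be any norm.*

*(a) The worst relative error after $k$ steps,*

$$C_k=\sup_{p(0)\succeq0,\ p(0)\ne p^*}\frac{\|p(k)-p^*\|}{\|p(0)-p^*\|},$$

*satisfies $\lim_{k\to\infty}C_k^{1/k}=r$.*

*(b) Suppose also that $g$ is Fréchet-differentiable at $p^*$, and let $J=\bar F+Dg(p^*)$. Then, from every initial point,*

$$\limsup_{k\to\infty}\|p(k)-p^*\|^{1/k}\le\rho(J)\le r .$$

*If $p(0)\succ p^*$, the limit exists and equals $\rho(J)$.*

*Proof* The argument is given in Appendix A. ∎

Part (a) is closely related to the joint spectral radius formula of [8] and to the contraction moduli in [6, Propositions 2 and 3]. Part (b) includes the root-convergence factor that [1] obtains from [4, Theorem 10.1.4]. Our proof of its upper bound is Ostrowski's classical argument (see [4]), with the norm supplied by Theorem 1.

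*Remark 2* The "worst" matrix $F^*$ of [1, Remark 1] is not needed in either proof, but it is easily recovered. Take a limit point, as $t\downarrow1$, of the matrices in (7). Then $T(p)\succeq F^*p+v$ for all $p$, with equality at $p^*$. In the differentiable case this forces $F^*=J$.

## 4 Separating the Two Rates by Ellipsoids

Equation (78) of [1] ends with the unproved equality $\rho(F^*)=r$. However, the matrix that maximizes interference at $p^*$ need not maximize the spectral radius. This already happens in the ellipsoidal model of [1, Section 4].

**Proposition 1** *There is a feasible three-user problem with ellipsoidal uncertainty, with $g$ differentiable at $p^*$, for which (1) fails from every initial point.*

*Proof* Let $v=(12,2,5)^{\mathrm T}$, and let $\mathcal F$ consist of the nonnegative matrices

$$F(a,b)=\begin{pmatrix}0&a&b\\ 1/6&0&0\\ 1/8&0&0\end{pmatrix},\qquad \left(a-\tfrac12\right)^2+\left(b-\tfrac12\right)^2\le\tfrac14 .$$

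This is the ellipsoidal model with $\bar F=F(\frac12,\frac12)$ and radii $(\frac12,0,0)$. The eigenvalues of $F(a,b)$ are $0$ and $\pm\sqrt{a/6+b/8}$. By the Cauchy–Schwarz inequality,

$$r^2=\frac1{12}+\frac1{16}+\frac12\sqrt{\frac1{36}+\frac1{64}}=\frac14,$$

with the maximum attained at $F(\frac9{10},\frac45)$. The update map is

$$T(p)=\left(12+\frac{p_2+p_3+\sqrt{p_2^2+p_3^2}}{2},\ \ 2+\frac{p_1}{6},\ \ 5+\frac{p_1}{8}\right)^{\mathrm T}.$$

It fixes $p^*=(24,6,8)^{\mathrm T}$ and is smooth there, with Jacobian $J=F(\frac45,\frac9{10})$. By Theorem 2(b), every trajectory satisfies

$$\limsup_{k\to\infty}\|p(k)-p^*\|^{1/k}\le\rho(J)=\sqrt{\frac{59}{240}}<\frac12=r .\qquad∎$$

*Remark 3* Section 3 of [1] conjectures that enlarging the uncertainty set, with $\bar F$ fixed, cannot increase the convergence exponent of a trajectory. The example refutes this already for iteration (3). Take the row-wise subset $\mathcal G=\{\bar F,F(\frac9{10},\frac45)\}$ of $\mathcal F$. Its second matrix dominates the first entrywise, so it is the Jacobian at the optimum for $\mathcal G$. From an initial point strictly above both optima, the convergence factor is $1/2$ for $\mathcal G$ and the smaller number $\sqrt{59/240}$ for $\mathcal F$.

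## 5 Concluding remarks

For row-wise sets of nonnegative matrices and positive noise, the spectral criterion rests on two inequalities. Inequality (7) produces the fixed point and is the only place where independence of the rows is used. Inequality (6) turns any feasible allocation into a contraction norm.

The supremum of the spectral radii determines the convergence factor uniformly over initial points, while each individual trajectory may converge strictly faster. We have not treated the infrequent-feedback algorithms of [1], or the part of the conjecture there that concerns the update interval.

## A Proof of Theorem 2

All norms on $\mathbb R^L$ are equivalent, so the upper and lower limits of the $k$th roots do not depend on the norm. Write $e(k)=p(k)-p^*$.

(a) Let $\lambda>r$. Theorem 1, applied to the row-wise set $\mathcal F/\lambda$, gives $w\succ0$ with $Fw\preceq\lambda w$ for all $F\in\mathcal F$. Compute $C_k$ in the norm $\|\cdot\|_w$. Lemma 1(ii) gives $C_k\le\lambda^k$.

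For the lower bound, fix $F\in\mathcal F$ and start from $p(0)=p^*+sw$ with $s>0$. Since $T(p)\succeq Fp$, induction gives $p(k)\succeq sF^kw$. By Lemma 1(i) applied to $F^k$,

$$C_k\ge\frac{\|p(k)\|_w-\|p^*\|_w}{s}\ge\rho(F)^k-\frac{\|p^*\|_w}{s}.$$

Let $s\to\infty$ and take the supremum over $F$ to obtain $r^k\le C_k\le\lambda^k$. Since $\lambda>r$ was arbitrary, (a) follows.

(b) Each component of $T$ is nondecreasing and convex, being a supremum of nondecreasing affine functions. Hence $J=DT(p^*)$ is nonnegative, and $T$ lies above its tangent at $p^*$:

$$e(k+1)\succeq Je(k). \tag{8}$$

Let $\lambda>\rho(J)$. Theorem 1 for the singleton $\{J/\lambda\}$ gives $w\succ0$ with $Jw\preceq\lambda w$. Lemma 1(ii) for $\{J\}$ then gives $\|Jx\|_w\le\lambda\|x\|_w$. Since $e(k)\to0$, differentiability yields

$$\|e(k+1)\|_w\le(\lambda+o(1))\,\|e(k)\|_w .$$

As $\lambda>\rho(J)$ was arbitrary, $\limsup_k\|e(k)\|^{1/k}\le\rho(J)$.

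If $u=e(0)\succ0$, then (8) gives $e(k)\succeq J^ku\succeq0$. By Lemma 1(i), $\|e(k)\|_u\ge\rho(J)^k$, so the limit exists and equals $\rho(J)$. Comparing such a trajectory with (a) gives $\rho(J)\le r$. ∎
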